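# Reshape Gauss: The Exact Cost of Privacy in Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $A$ be a matrix whose rows are the records of individuals, each a vector in $\mathbb R^n$ of norm at most one. We wish to publish, under $(\epsilon,\delta)$-differential privacy, a $k$-dimensional subspace that retains as much of the variance of $A$ as possible. Dwork, Talwar, Thakurta and Zhang determined the worst-case loss of variance up to logarithmic factors, and showed that the Gaussian mechanism attains it to that precision. We determine the loss up to a factor $1+o(1)$. It equals

$$\left(\frac14+o(1)\right)\frac{k\sqrt{2n\ln(\epsilon/\delta)}}{\epsilon}$$

whenever $\epsilon\le1$, $\delta=o(\epsilon)$ and $k+\ln(1/\delta)=o(n)$.

This improves both halves of their theorem. The Gaussian mechanism loses at least four times the optimum. We attain the optimum with a polynomial-time mechanism that shapes its noise to the spectrum of the data, needs no eigenvalue gap, and gives a guarantee for each principal component separately. The matching lower bound applies to every private mechanism. At $\epsilon=1$ and $\delta=1/n^2$ it exceeds the fingerprinting bound by a factor of order $\log n$.

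## 1 Introduction

Principal component analysis (PCA) is often the first operation applied to a high-dimensional data set, and variance discarded at this stage is unavailable to every later stage. When the rows describe people, the published subspace must be randomized, and some additional variance is lost. This paper asks exactly how much.

The reference point is the work of Dwork, Talwar, Thakurta and Zhang [13]. They add a symmetric Gaussian matrix to $A^TA$ and return the top $k$ eigenvectors of the sum, losing $O(k\sqrt{n\log(1/\delta)}/\epsilon)$. They also prove that every $(1,1/n^2)$-private mechanism loses $\Omega(k\sqrt{n/\log n})$ on some input. We close the gap between these bounds, including the constant. Doing so requires a different mechanism.

Write $\sigma=\sqrt{2\ln(\epsilon/\delta)}/\epsilon$. For small $\delta/\epsilon$, this is asymptotically the standard deviation of Gaussian noise needed for a query of sensitivity one.

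**Shaping the Noise:** A first-order calculation explains the constant $1/4$. Suppose that $A^TA=g\,uu^T$ for a unit vector $u$. A new row $a$ moves $u$ by about $\langle a,u\rangle a_\perp/g$, where $a_\perp$ is the part of $a$ orthogonal to $u$. This displacement has length at most $1/(2g)$. It should therefore be safe to release the direction of $u+\frac{\sigma}{2g}z$, with $z$ standard Gaussian. Putting $q=\sigma\sqrt n/(2g)$, the loss is about

$$g\cdot\frac{q^2}{1+q^2}=\frac{\sigma\sqrt n}{2}\cdot\frac{q}{1+q^2}\le\frac{\sigma\sqrt n}{4}.$$

The Gaussian mechanism does worse because its top eigenvector is nearly orthogonal to $u$ even at $g=\sigma\sqrt n$.

**Removing the Gap:** On a general input this calculation fails. Eigenvectors with nearby eigenvalues are unstable, and the appropriate noise level itself depends on the data. We spend a vanishing share of the privacy budget on a small matrix that describes the top of the spectrum. Once this matrix is fixed, it defines approximate eigenvectors that are stable on every input. We perturb them by noise shaped like a regularized resolvent of $A^TA$.

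**Matching Lower Bounds:** We reduce an arbitrary mechanism to one that sees only a subspace and commutes with rotations. For such a mechanism, one statistic of the output has an exactly known distribution. Rotating the input slightly shifts this statistic, and its tail gives the sharp constant.

**Scope:** Our results are asymptotic, and the relative error in the upper bound decays slowly. We do not determine the constant when both $k$ and $n-k$ are proportional to $n$. The worst case is over inputs with any number of rows, and the sharp lower bound uses very many. With only $O(k\sigma\sqrt n)$ rows and $\delta\le\epsilon/n$, we prove a bound within a constant factor of the sharp one. For superpolynomially small $\delta/\epsilon$, we recover the constant $1/4$ with this many rows for mechanisms that have a Gaussian privacy profile, a class that includes ours.

## 2 Preliminaries

### 2.1 Notation and definitions

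We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_*$ for the nuclear norm. A symmetric matrix $C$ has eigenvalues $\lambda_1(C)\ge\lambda_2(C)\ge\cdots$. The matrix $f(C)$ is obtained by applying $f$ to the eigenvalues, and $C_+$ corresponds to $f(x)=\max(x,0)$. All projections are orthogonal.

Let $\mathcal A$ be the set of matrices with $n$ columns and finitely many rows, each of norm at most one. As in [13], privacy is with respect to insertion or deletion of a row. Two matrices related in this way are *neighbors*.

**Definition 1 (Differential privacy).** A mechanism $\mathcal M$ on $\mathcal A$ is $(\epsilon,\delta)$-private if $\Pr[\mathcal M(A)\in S]\le e^\epsilon\Pr[\mathcal M(A')\in S]+\delta$ for all neighbors $A,A'$ and all measurable $S$.

The loss of a rank-$k$ projection $P$ is

$$\mathrm{loss}(A,P)=\sum_{i\le k}\lambda_i(A^TA)-\|AP\|_F^2 .$$

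Throughout, $0<\epsilon\le1$, $0<\delta\le\epsilon/e$, and

$$\Lambda=\ln(\epsilon/\delta),\qquad \sigma=\sqrt{2\Lambda}/\epsilon,\qquad \Gamma=\sigma\sqrt n .$$

The *standard regime* is any sequence of parameters with $n\to\infty$, $\Lambda\to\infty$ and $k+\ln(1/\delta)=o(n)$. Constants in $O(\cdot)$ are absolute. Terms $o(1)$ depend on the parameters only, and never on the mechanism or the input.

### 2.2 Background on matrices and concentration

**Lemma 2.** Let $C,C'$ be symmetric.

1. If $f$ is $L$-Lipschitz, then $\|f(C')-f(C)\|_F\le L\|C'-C\|_F$.
2. If $f>0$ and $|f(x)-f(y)|\le L|x-y|f(y)$ for all $x,y$, then $\|f(C')f(C)^{-1}-I\|_F\le L\|C'-C\|_F$.

*Proof.* Take orthonormal eigenbases $u_l$ and $u'_j$, with eigenvalues $\lambda_l$ and $\lambda'_j$. Between $u'_j$ and $u_l$, the matrix $C'-C$ has entry $(\lambda'_j-\lambda_l)\langle u'_j,u_l\rangle$. The matrix $f(C')-f(C)$ has entry $(f(\lambda'_j)-f(\lambda_l))\langle u'_j,u_l\rangle$. Right multiplication by $f(C)^{-1}$ divides this entry by $f(\lambda_l)$. Now sum the squares. □

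We also use the following standard facts [4, 26].

- **Weyl.** $|\lambda_i(D+G)-\lambda_i(D)|\le\|G\|$ for symmetric $D,G$.
- **Davis–Kahan.** Let $\Pi_0$ project onto eigenvectors of $D$ with eigenvalues at most $\eta$. Let the columns of $W$ be orthonormal eigenvectors of $D+G$ with eigenvalues at least $2\eta>0$. Then $\|\Pi_0W\|\le\|G\|/\eta$.
- **Gaussian matrices.** A $d\times d$ matrix of independent standard Gaussians has norm at most $3\sqrt d$, except with probability $e^{-d/2}$.
- **Gaussian vectors.** If $y$ is Gaussian with covariance of norm at most $s^2$, then $\big|\|y\|-(\mathbb E\|y\|^2)^{1/2}\big|\le s(1+x)$, except with probability $2e^{-x^2/2}$.
- **Spheres.** Let $v$ be a uniform unit vector in an $N$-dimensional subspace. For a fixed unit vector $y$ and $x\ge0$, $\Pr[\langle y,v\rangle>x]\le e^{-Nx^2/2}$. For a fixed rank-$k$ projection $P$ and $L\ge1$, $\|Pv\|=O(\sqrt{(k+L)/N})$, except with probability $e^{-L}$.

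Finally, for a projection $P$ and a unit vector $u$ with $p=u^TPu$,

$$\|(I-uu^T)Pu\|=\sqrt{p(1-p)}\le\tfrac12. \tag{1}$$

### 2.3 Privacy tools

Iterating Definition 1 gives *group privacy*. If $A$ and $A'$ differ by $r$ insertions or deletions, then

$$\Pr[\mathcal M(A)\in S]\le e^{r\epsilon}\left(\Pr[\mathcal M(A')\in S]+e^{-\Lambda}\right). \tag{2}$$

We account for privacy through moments of the likelihood ratio, following [22, 8]. The next two lemmas are routine and are proved in Appendix A.

**Lemma 3.** Let $\mathbb P=\mathcal N(\mu,I+H)$ and $\mathbb Q=\mathcal N(0,I)$. If $t\ge1$ and $t\|H\|\le1/2$, then

$$\ln\mathbb E_{\mathbb P}\left(\frac{d\mathbb P}{d\mathbb Q}\right)^t\le\frac{t(t+1)}2\left(\frac{\|\mu\|^2}{1-t\|H\|}+\|H\|_F^2\right).$$

**Lemma 4.** Let $\mathbb P,\mathbb Q$ be mutually absolutely continuous, $\ell=\ln(d\mathbb P/d\mathbb Q)$, and $t=\epsilon\sigma^2$. Suppose an event $\mathcal G$ satisfies $\mathbb P(\mathcal G)\ge1-\delta/2$ and

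$$\ln\mathbb E_{\mathbb P}[1_{\mathcal G}\,e^{t\ell}]\le \frac{t(t+1)}{2\sigma^2}.$$

Then $\mathbb P(S)\le e^\epsilon\mathbb Q(S)+\delta$ for every $S$.

### 2.4 Summary of main results

**Main Result 1 (Theorems 5, 8, 10 and 12, informal version).** *In the standard regime the following hold.*

1. *A polynomial-time $(\epsilon,\delta)$-private mechanism has loss at most $(\frac14+o(1))k\sigma\sqrt n$ on every $A\in\mathcal A$, with probability at least $1-\delta$.*
2. *Every $(\epsilon,\delta)$-private mechanism has loss at least $(\frac14-o(1))k\sigma\sqrt n$ on some $A\in\mathcal A$, with probability $1-o(1)$.*
3. *The Gaussian mechanism of [13] has loss at least $(1-o(1))k\sigma\sqrt n$ on some $A\in\mathcal A$, with probability $1-o(1)$.*

For example, at $\epsilon=1$ and $\delta=1/n^2$ the optimal loss is $(\frac12+o(1))k\sqrt{n\ln n}$.

**Main Result 2 (Theorem 13, informal version).** *If also $\delta\le\epsilon/n$, a lower bound of $(\frac1{16}-o(1))k\sigma\sqrt n$ holds for inputs with at most $k\sigma\sqrt n$ rows. If $\Lambda/\ln n\to\infty$, the constant improves to $\frac18$, and to $\frac14$ for mechanisms with a Gaussian privacy profile.*

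### 2.5 Detailed comparison to prior work

**Worst-case bounds.** The theorem we sharpen is Main Result 1 of [13], whose lower bound builds on [6]. Peter, Tsfadia and Ullman [23] and Tsfadia [25] developed that fingerprinting approach further, with bounds that hold up to logarithmic factors. Mangoubi and Vishnoi [21] refined the analysis of the Gaussian mechanism under gap assumptions. For pure privacy, optimal orders for covariance release are now known [11]. We know of no earlier determination of the worst-case constant for captured variance.

**Structured inputs.** Better bounds are available under eigenvalue gaps and low coherence [18, 10, 19], and for independently sampled rows [20, 7, 14, 17]. The last two of these works need no gap. These bounds can be smaller than ours on the inputs they cover. Our guarantee assumes only bounded row norms.

**Output perturbation.** Adding noise to the principal subspace appears in [13, Section 3.4] and in [16, 7], in each case with a gap. The closest work is that of Yun and Dudeja [29]. For fixed $k$ and a given data set with a gap, they find the exact asymptotic utility and privacy loss of the exponential mechanism. They also show that it behaves like anisotropic Gaussian noise added to the eigenvectors. Our noise is anisotropic in the same spirit. Our analysis gives privacy and utility on all inputs, and optimality among all mechanisms.

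**Sharp constants.** Dong, Su and Zhang [9] and Wei, Bienstock and Polychroniadou [28] prove that Gaussian noise is asymptotically optimal within classes of additive mechanisms for vector queries. This is consistent with our results, since the optimal mechanism for PCA need not release the covariance matrix.

**Borrowed techniques.** Lemma 6 combines the Procrustes description of the Bures distance [5] with the Araki–Yamagami inequality [1]. Lemma 11 adapts the reduction to oblivious mechanisms of Bhaskara, Dadush, Krishnaswamy and Talwar [3]. Wahl [27] used equivariance and plane rotations for non-private subspace lower bounds. Section 4.4 uses tracing by inner products [12] and the replication of rows from Steinke and Ullman [24]. Theorem 10 is an instance of the known phase transition for deformed Wigner matrices [15].

## 3 Private Principal Components via Shaped Noise

The mechanism outputs $K$ orthonormal vectors. In this section $K$ is any integer with

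$$\ln(1/\delta)\le K\le\gamma n,$$

where $\gamma>0$ is a sufficiently small absolute constant. Set

$$\xi=(K/n)^{1/12},\quad d=\lceil\xi^6n\rceil,\quad \eta=\xi\Gamma,\quad \rho=\xi^4\Gamma,\quad \tau=(\tfrac12+10\xi)\sigma .$$

Then $\xi$ is small, $K\le d/2$, $\tau\le\sigma$, and

$$\xi\rho=\sigma\sqrt K/\xi,\qquad \rho/\eta=\xi^3,\qquad \eta\ge\xi^{-5}. \tag{3}$$

We need two piecewise linear functions. The function $h$ is odd, with $h(x)=\min(x/\eta,1)$ for $x\ge0$. The function $\kappa$ equals $1$ on $(-\infty,-\eta]$, equals $\xi$ on $[0,\infty)$, and is linear in between. Both are $(1/\eta)$-Lipschitz.

---

**Algorithm 1** Principal components with shaped noise

**Input:** $A\in\mathcal A$, privacy parameters $\epsilon,\delta$, and the integer $K$.

1. Let $\theta=\lambda_d(A^TA)+2\eta+\mathcal N(0,\sigma^2/\xi^2)$ and $C=A^TA-\theta I$.
2. Let the columns of $U\in\mathbb R^{n\times d}$ be an orthonormal basis of a top-$d$ eigenspace of $C$. Put $D=U^TC_+U$ and $X=Uh(D)$.
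3. Let $\widehat D=D+G$, where $G=\frac{\sigma}{2\xi}(Z+Z^T)$ and $Z$ is a $d\times d$ standard Gaussian matrix. Let $\nu_1\ge\dots\ge\nu_K$ be the top eigenvalues of $\widehat D$. Let $w_1,\dots,w_K$ be corresponding unit eigenvectors, with independent random signs.
4. Call $i$ *high* if $\nu_i\ge2\eta$, and *low* otherwise. Put $x_i=Xw_i$ for high $i$ and $x_i=0$ for low $i$.
5. For independent $z_i\sim\mathcal N(0,I_n)$, let
$$y_i=x_i+\tau\,b_i(C)^{-1}z_i,\qquad\text{where } b_i(\lambda)=\kappa(\lambda)\max\{\rho,\ |\lambda-\nu_i|-5\eta\}.$$
6. Output the Gram–Schmidt orthonormalization $v_1,\dots,v_K$ of $y_1,\dots,y_K$.

---

The main computations are two eigendecompositions. The factor $\kappa$ increases the noise in fewer than $d$ directions. This has a negligible effect on the loss, and it hides all motion within the top of the spectrum.

Three observations will be used repeatedly. First, $h(\lambda_+)$ vanishes for $\lambda\le0$. Hence $\|X\|\le1$, the range of $X$ lies in the span of the positive eigenspaces of $C$, and

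$$CX=XD. \tag{4}$$

Second, the output distribution does not depend on the basis chosen in Step 2. Replacing $U$ by $UO$, for orthogonal $O$, replaces $D$ by $O^TDO$ and $X$ by $XO$. If we also replace $G$ by $O^TGO$, which has the same law, the pairs $(\nu_i,x_i)$ are unchanged up to the random signs.

Third, define the event

$$\mathcal G=\left\{|\theta-\lambda_d(A^TA)-2\eta|\le\eta/2\ \text{ and }\ \|G\|\le4\xi\eta\right\}.$$

It fails with probability at most $2e^{-\xi^4n/8}+e^{-d/2}\le e^{-K}/2\le\delta/2$. Its first condition gives

$$-\tfrac52\eta\le\lambda_d(C)\le-\tfrac32\eta. \tag{5}$$

### 3.1 Privacy analysis

**Theorem 5 (Privacy guarantee).** *Algorithm 1 is $(\epsilon,\delta)$-private.*

Fix neighbors $A,A'$, and use primes for the run on $A'$ with the same value of $\theta$. Then $C'=C+\Delta$, where $\Delta=\pm aa^T$ and $\|a\|\le1$. We first show that the bases in the two runs can be aligned.

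**Lemma 6 (Alignment).** *If (5) holds, the basis $U'$ can be chosen so that $\|D'-D\|_F\le\sqrt2$ and $\|X'-X\|_F\le1/\eta$.*

*Proof.* By (5) and Weyl's inequality, both $C$ and $C'$ have fewer than $d$ positive eigenvalues. Put $B=C_+U=UD$ and $B'=C'_+U'$. Then $BU^T=C_+$ and $B'U'^T=C'_+$, so

$$\|B^TB'\|_*=\|C_+C'_+\|_*\ge\operatorname{tr}(C_+C'_+).$$

By the polar decomposition, we may rotate $U'$ so that $\operatorname{tr}(B^TB')=\|B^TB'\|_*$. Since $\|B\|_F=\|C_+\|_F$ and $\|B'\|_F=\|C'_+\|_F$, we get

$$\|B'-B\|_F\le\|C'_+-C_+\|_F\le1,$$

where the last step is Lemma 2.

Now consider the symmetric dilation of $B$:

$$\widetilde B=\begin{pmatrix}0&B\\B^T&0\end{pmatrix},\qquad |\widetilde B|=\begin{pmatrix}C_+&0\\0&D\end{pmatrix},\qquad h(\widetilde B)=\begin{pmatrix}0&X\\X^T&0\end{pmatrix}.$$

We have $\|\widetilde B'-\widetilde B\|_F\le\sqrt2$. Applying Lemma 2 to $|\cdot|$ and to $h$ gives the two claims. □

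The next lemma is a gap-free form of the sensitivity bound $1/(2g)$ from the introduction.

**Lemma 7 (Weighted sensitivity).** *Suppose the bases are aligned, the two runs share $\theta$, $\widehat D$ and the signs, and $\mathcal G$ holds for the run on $A$. Then*

$$\sum_{i\le K}\|b_i(C')(x'_i-x_i)\|^2\le(\tfrac12+6\xi)^2 .$$

*Proof.* The two runs have the same $\nu_i$, $w_i$ and $b_i$, and the same high indices. Let $E=X'-X$ and $G=\widehat D-D$. Using (4) for both runs,

$$F:=C'E-E\widehat D=X'(D'-D)-\Delta X-EG .$$

Thus $\|F\|_F\le\sqrt2+1+4\xi\le3$.

Let $T$ project onto the span of the positive eigenspaces of $C'$. Since $(I-T)X'=0$ and $X=X'-E$,

$$\|(I-T)F\|_F\le\|(I-T)\Delta X'\|_F+\|\Delta E\|_F+\|EG\|_F\le\|(I-T)a\|\,\|Ta\|+5\xi\le\tfrac12+5\xi .$$

As $\kappa\le1$ everywhere and $\kappa(C')T=\xi T$, it follows that

$$\|\kappa(C')F\|_F^2\le9\xi^2+(\tfrac12+5\xi)^2 .$$

Low indices contribute nothing to the sum. For high $i$ we have $x'_i-x_i=Ew_i$ and $(C'-\nu_iI)Ew_i=Fw_i$. Moreover $b_i(\lambda)^2\le\rho^2+\kappa(\lambda)^2(\lambda-\nu_i)^2$. Since the $w_i$ are orthonormal, the sum is at most

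$$\rho^2\|E\|_F^2+\|\kappa(C')F\|_F^2\le\xi^6+9\xi^2+(\tfrac12+5\xi)^2\le(\tfrac12+6\xi)^2 .\qquad\square$$

*Proof of Theorem 5.* For each $\theta$ satisfying (5), let the run on $A'$ use the aligned basis. This does not change its output distribution. Let $\mathbb P$ and $\mathbb Q$ be the laws of the transcript $(\theta,\widehat D,\text{signs},y_1,\dots,y_K)$ on $A$ and on $A'$. The output is a fixed function of the transcript, so it suffices to verify the moment condition in Lemma 4. Note that $t=\sigma\sqrt{2\Lambda}\le\sigma\sqrt{2K}$.

We apply Lemma 3 to each stage, conditional on the earlier stages. We say that a stage *costs* $c$ if its log-moment is at most $c\cdot t(t+1)/(2\sigma^2)$.

The mean of $\theta$ changes by at most one, so $\theta$ costs $\xi^2$. The matrix $(Z+Z^T)/2$ is a standard Gaussian vector in the space of symmetric matrices with the Frobenius norm. By Lemma 6, $\widehat D$ therefore costs $2\xi^2$ whenever (5) holds. The signs cost nothing.

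For the last stage, condition on a transcript so far that lies in $\mathcal G$. Change variables from $y_i$ to $b_i(C')(y_i-x'_i)/\tau$. Under $\mathbb Q$ these vectors are independent standard Gaussians. Under $\mathbb P$ they are independent Gaussians with means $b_i(C')(x_i-x'_i)/\tau$ and covariances

$$I+H_i=(I+J_i)(I+J_i)^T,\qquad J_i=b_i(C')b_i(C)^{-1}-I .$$

Write $b_i=\kappa\beta$, where $\beta\ge\rho$ is $1$-Lipschitz. Since $\xi\le\kappa\le1$,

$$|b_i(x)-b_i(y)|\le|x-y|\left(1+\frac{\beta(y)}{\eta}\right)\le\frac{2}{\xi\rho}\,|x-y|\,b_i(y).$$

By Lemma 2 and (3), $\|J_i\|_F\le2\xi/(\sigma\sqrt K)$, and so $\|H_i\|_F\le6\xi/(\sigma\sqrt K)$. Consequently $t\max_i\|H_i\|\le9\xi$ and $\sum_i\|H_i\|_F^2\le36\xi^2/\sigma^2$. Lemma 7 bounds the means.

Taking conditional expectations in reverse order, the total cost on $\mathcal G$ is at most

$$39\xi^2+\frac{(\frac12+6\xi)^2}{(\frac12+10\xi)^2(1-9\xi)}=1-7\xi+O(\xi^2)\le1 .$$

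Lemma 4 completes the proof. □

### 3.2 Variance guarantee

**Theorem 8 (Worst-case utility).** *For every $A\in\mathcal A$, with probability at least $1-e^{-K}$, the output of Algorithm 1 satisfies*

$$\|Av_i\|^2\ge\lambda_i(A^TA)-\left(\tfrac14+O\big((K/n)^{1/12}\big)\right)\sigma\sqrt n\qquad\text{for all } i\le K .$$

*In particular, for all $k\le K$ simultaneously, the projection onto $v_1,\dots,v_k$ has loss at most $(\frac14+O(\xi))k\sigma\sqrt n$.*

Taking $K=\max\{k,\lceil\ln(1/\delta)\rceil\}$ gives the first part of Main Result 1.

Condition on the randomness of Steps 1–4, and assume $\mathcal G$. Put

$$q_i=\tau\|b_i(C)^{-1}\|_F,\qquad s_i=\sqrt{1+q_i^2}.$$

Let $Y$ be the matrix with columns $Y_i=y_i/s_i$, and let $R$ have columns $R_i=(\nu_iI-C)Y_i$. We work with the residuals $R_i$ because they remain bounded however large $\|C\|$ is.

**Lemma 9.** *With probability at least $1-e^{-K}/2$ over the $z_i$,*

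$$\|Y^TY-I\|=O(\xi),\qquad\|R\|=O(\Gamma),\qquad \max_i\,\langle Y_i,R_i\rangle\le(\tfrac14+O(\xi))\Gamma .$$

*Proof.* Define $N_i=\tau b_i(C)^{-1}/s_i$ and $M_i=(\nu_iI-C)N_i$, so that

$$Y_i=x_i/s_i+N_iz_i,\qquad R_i=(\nu_iI-C)x_i/s_i+M_iz_i .$$

We first compute expectations and then apply concentration.

*The Gram matrix.* Let $W$ have as columns the $w_i$ with $i$ high. Let $\Pi_0$ project onto the eigenvectors of $D$ with eigenvalues at most $\eta$. Then $0\preceq I-X^TX=I-h(D)^2\preceq\Pi_0$, and $\|\Pi_0W\|\le4\xi$ by Davis–Kahan. So the Gram matrix of the high $x_i$ is within $16\xi^2$ of the identity.

By Weyl's inequality, every $i\le K$ satisfies

$$\nu_i\ge\max\{\lambda_i(C),0\}-\eta. \tag{6}$$

If $i$ is low, then $\nu_i\in[-\eta,2\eta]$ and $\lambda_i(C)\le3\eta$. With (5), this gives $|\lambda_j(C)-\nu_i|\le5\eta$ for all $K\le j\le d$. Thus $b_i\le\rho$ at no fewer than $d/2$ eigenvalues, and

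$$q_i^2\ge\frac{\tau^2d}{2\rho^2}\ge\frac1{8\xi^2}.$$

Combining the two cases, every unit vector $c\in\mathbb R^K$ satisfies

$$\mathbb E\|Yc\|^2=\Big\|\sum_{i\text{ high}}\frac{c_ix_i}{s_i}\Big\|^2+\sum_i\frac{c_i^2q_i^2}{s_i^2}=1+O(\xi^2). \tag{7}$$

*The residuals.* For high $i$, (4) gives $(\nu_iI-C)x_i=XGw_i$. Hence $\|\mathbb ER\|\le\|G\|\le\eta$. The inequality $|\lambda-\nu_i|\le5\eta+b_i(\lambda)/\kappa(\lambda)$ gives

$$|M_i|\preceq5\eta N_i+\frac{\tau}{s_i}\kappa(C)^{-1},$$

where all the matrices are functions of $C$. By (5),

$$\|\kappa(C)^{-1}\|_F^2\le n+d/\xi^2\le(1+\xi)^2n .$$

Also $\|N_i\|_F=q_i/s_i\le1$. Therefore $\|M_i\|_F=O(\Gamma)$, and $\mathbb E\|Rc\|^2=O(\Gamma^2)$ for every unit $c$. By Cauchy–Schwarz,

$$\mathbb E\langle Y_i,R_i\rangle\le\eta+\operatorname{tr}(N_iM_i)\le6\eta+(1+\xi)\,\tau\sqrt n\,\frac{q_i}{1+q_i^2}\le(\tfrac14+O(\xi))\Gamma. \tag{8}$$

*Concentration.* From $b_i\ge\xi\rho$ and (3),

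$$\|N_i\|\le\frac{\xi}{\sqrt K},\qquad \|M_i\|\le\frac{5\eta\xi}{\sqrt K}+\frac{\sigma}{\xi}\le\frac{\xi\Gamma}{\sqrt K}.$$

Take a $\frac14$-net of the unit sphere of $\mathbb R^K$ with at most $9^K$ points. Consider the Gaussian vectors $Yc$ and $Rc/\Gamma$ for $c$ in the net, and $Y_i\pm R_i/\Gamma$ for $i\le K$. Each has second moment $O(1)$ and covariance of norm at most $4\xi^2/K$.

Apply Gaussian concentration with $x=5\sqrt K$ and take a union bound. Except with probability $e^{-K}/2$, all of their squared norms are within $O(\xi)$ of their expectations. The first two claims follow from (7), the bound on $\mathbb E\|Rc\|^2$, and the usual passage from a net to the sphere. The third follows from (8) by polarization. □

*Proof of Theorem 8.* Assume $\mathcal G$ and the conclusions of Lemma 9, and fix $i$. Let $\Sigma$ be the leading $i\times i$ block of $Y^TY$, and let $e_i$ be the $i$th coordinate vector. Gram–Schmidt gives $v_i=Yc$, where

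$$c=\Sigma^{-1}e_i\big/\sqrt{e_i^T\Sigma^{-1}e_i},$$

padded with zeros. Thus $\|c-e_i\|=O(\xi)$.

We have $CY=Y\operatorname{diag}(\nu)-R$. For $j<i$, the vector $v_i$ is orthogonal to $Y_j$. For $j>i$, we have $c_j=0$. Hence $v_i^TY\operatorname{diag}(\nu)c=\nu_i\,v_i^TYc=\nu_i$, and

$$v_i^TCv_i=\nu_i-c^TY^TRc\ge\nu_i-\langle Y_i,R_i\rangle-O(\xi\Gamma)\ge\lambda_i(C)-(\tfrac14+O(\xi))\Gamma,$$

where the last step uses (6). Adding $\theta$ to both sides proves the theorem. □

## 4 Lower Bounds

Throughout this section we work in the standard regime, and mechanisms output rank-$k$ projections.

### 4.1 Lower bound for the Gaussian mechanism

**Theorem 10.** *Let $E$ be symmetric, with independent centered Gaussian entries on and above the diagonal. Suppose their standard deviation is $s$ off the diagonal and at most $\sqrt2s$ on it. Let $A^TA=s\sqrt n\,\Pi$ for a rank-$k$ projection $\Pi$. With probability $1-o(1)$, the projection $P$ onto the top $k$ eigenvectors of $A^TA+E$ has loss $(1-o(1))ks\sqrt n$.*

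*Proof.* Put $W=E/(s\sqrt n)$ and fix $\beta>1$. We claim that, with probability $1-o(1)$,

$$\lambda_k(W)\ge2-o(1)\qquad\text{and}\qquad\lambda_1(\beta\Pi+W)\le\beta+1/\beta+o(1).$$

The diagonal of $W$ has norm $o(1)$ with probability $1-o(1)$, so for this claim we may take its variances to be $2/n$. The first bound follows from the semicircle law. For the second, the Sudakov–Fernique inequality gives, with $z$ standard Gaussian,

$$\mathbb E\lambda_1(\beta\Pi+W)\le\mathbb E\max_{\|x\|=1}\left(\beta\|\Pi x\|^2+\frac{2\langle z,x\rangle}{\sqrt n}\right)\le\max_{0\le y\le1}\big(\beta(1-y^2)+2y\big)+o(1).$$

The maximum is $\beta+1/\beta$, and Gaussian concentration proves the claim.

It follows that $\operatorname{tr}(P(\Pi+W))\ge(2-o(1))k$, while $\operatorname{tr}(P(\beta\Pi+W))\le(\beta+1/\beta+o(1))k$. Subtracting gives $\operatorname{tr}(P\Pi)\le(1-1/\beta+o(1))k$. Now let $\beta$ decrease to $1$. □

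The mechanism of [13] has $s=\sqrt{2\ln(1.25/\delta)}/\epsilon\ge\sigma$, so its worst-case loss is asymptotically at least four times ours. Noise that is isotropic in the Frobenius norm and optimally calibrated [2] has $s=(1+o(1))\sigma/\sqrt2$. It still loses a factor $2\sqrt2$.

### 4.2 Interlude: from rows to subspaces

A general mechanism may inspect individual rows. The next lemma removes this ability by hiding the input among many rows whose total covariance is a multiple of the identity.

Fix $g>0$ and an integer $r\ge1$. Call rank-$k$ projections $\Pi,\Pi'$ *adjacent* if $g(\Pi'-\Pi)=r(aa^T-bb^T)$ for some unit vectors $a,b$.

**Lemma 11.** *For every $(\epsilon,\delta)$-private $\mathcal M$ there is a randomized map $\widetilde{\mathcal M}$ on rank-$k$ projections with the following properties.*

1. *For orthogonal $O$, the outputs $\widetilde{\mathcal M}(O\Pi O^T)$ and $O\widetilde{\mathcal M}(\Pi)O^T$ have the same law.*
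2. *For adjacent $\Pi,\Pi'$ and every $S$,*
$$\Pr[\widetilde{\mathcal M}(\Pi)\in S]\le e^{2r\epsilon}\left(\Pr[\widetilde{\mathcal M}(\Pi')\in S]+2e^{-\Lambda}\right).$$
3. *For each $\Pi$ there is a random $A\in\mathcal A$, independent of the coins of $\mathcal M$, and a coupling in which*
$$\mathrm{loss}(A,\mathcal M(A))\ge g\big(k-\operatorname{tr}(\Pi\,\widetilde{\mathcal M}(\Pi))\big)-2k .$$

*Proof.* For a large integer $Q$, let $\mathcal U$ be the set of points of $Q^{-1}\mathbb Z^n$ in the unit ball. Let $\mathcal L$ be the lattice of symmetric matrices with entries in $Q^{-2}\mathbb Z$, and let $\lfloor\cdot\rfloor$ denote entrywise rounding down to $\mathcal L$. Define

$$\Phi:\mathbb Z^{\mathcal U}\to\mathcal L,\qquad \Phi(f)=\sum_{a\in\mathcal U}f_a\,aa^T .$$

This map is onto, because $\mathcal U$ contains all $e_i/Q$ and $(e_i+e_j)/Q$. Choose a homomorphism $\psi$ with $\Phi\circ\psi=\mathrm{id}$. Since $\mathcal U$ is invariant under signed permutations, $\Phi(\mathbf 1)$ is a multiple of $I$.

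Let $Z$ be symmetric, with independent entries on and above the diagonal that are uniform in $[-\frac1{2n},\frac1{2n}]$. Fix a basis of the lattice $\ker\Phi$. Let $w\in\ker\Phi$ have independent coordinates in this basis, uniform in $\{1,\dots,B\}$. Put

$$f(\Pi)=\psi(\lfloor g\Pi+Z\rfloor)+w+L\mathbf 1 .$$

The first two terms take finitely many values as $\Pi$, $Z$ and $w$ vary. So we can choose the integer $L$ to make every coordinate at least $r$. Let $A(\Pi)$ contain $f_a(\Pi)$ copies of each $a\in\mathcal U$, listed in a fixed order. If $Q^2\ge2n$, then for a scalar $c$,

$$\|A(\Pi)^TA(\Pi)-g\Pi-cI\|\le1. \tag{9}$$

Suppose $g(\Pi'-\Pi)=r(aa^T-bb^T)$. Round the coordinates of $a,b$ toward zero to obtain $\tilde a,\tilde b\in\mathcal U$, and put $f_0=r(\mathbf 1_{\tilde a}-\mathbf 1_{\tilde b})$. The entries of $g(\Pi'-\Pi)-\Phi(f_0)$ are $O(r/Q)$. Hence the laws of

$$\lfloor g\Pi'+Z\rfloor\qquad\text{and}\qquad\lfloor g\Pi+Z\rfloor+\Phi(f_0)$$

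are within total variation distance $O(rn^3/Q)$.

The vector $\psi(\Phi(f_0))-f_0$ lies in $\ker\Phi$, and for fixed $Q$ it takes finitely many values. Adding it to $w$ therefore changes the law of $w$ by an amount that tends to zero uniformly as $B\to\infty$. Choose $Q$ large, then $B$, then $L$. For every adjacent pair, the laws of $f(\Pi')$ and $f(\Pi)+f_0$ are then within distance $e^{-\Lambda}$.

Adding $f_0$ takes at most $2r$ insertions and deletions. By (2), the map $\Pi\mapsto\mathcal M(A(\Pi))$ has property 2. Finally, for a Haar-random orthogonal matrix $O$, set

$$\widetilde{\mathcal M}(\Pi)=O^T\mathcal M\big(A(O\Pi O^T)\big)O .$$

This preserves property 2 and gives property 1. Property 3 follows from (9), because adding a multiple of $I$ to the covariance does not change the loss. □

### 4.3 Lower bound for every mechanism

**Theorem 12.** *For every $(\epsilon,\delta)$-private $\mathcal M$ there is an $A\in\mathcal A$ such that, with probability $1-o(1)$,*

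$$\mathrm{loss}(A,\mathcal M(A))\ge(\tfrac14-o(1))\,k\sigma\sqrt n .$$

*Proof.* Apply Lemma 11 with $g=\Gamma/2$ and $r=\lceil\sqrt\Lambda/\epsilon\rceil$. Put $\epsilon_1=2r\epsilon$, so that $\epsilon_1\to\infty$ and $\epsilon_1=o(\Lambda)$. Define the angle

$$\phi=\arcsin(r/g)=(1+o(1))\,\epsilon_1/\sqrt{2\Lambda n}.$$

Fix $\Pi$ and let $P=\widetilde{\mathcal M}(\Pi)$. Independently of $P$ and of each other, draw uniform unit vectors $u$ in the range of $\Pi$ and $v$ in its kernel. Write $p=u^TPu$ and $q=v^TPv$. We will show that for each fixed $\zeta>0$,

$$\Pr[p\ge\tfrac12+\zeta]=o(1). \tag{10}$$

*A statistic with a known law.* Let $y=(I-\Pi)Pu$. Let $T$ be the cotangent of the angle between $v$ and $y$. If $y=0$, use a fixed vector in $\ker\Pi$ in its place. Then

$$u^TPv=T\omega,\qquad\text{where }\ \omega=\|(I-\Pi-vv^T)Pu\|\le\tfrac12$$

by (1). The variable $T$ is independent of $(P,u)$. With $N=n-k$, it has the law of $z_1/\|(z_2,\dots,z_N)\|$ for standard Gaussians $z_j$. Its density is proportional to $(1+x^2)^{-N/2}$.

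Let $\Psi(x)=\Pr[T>x]$, and define $t$ by $\Psi(t)=e^{-\Lambda}$. The denominator above is within any fixed relative error of $\sqrt n$, except with probability exponentially small in $n$. Since $\Lambda\to\infty$ and $\Lambda=o(n)$, Gaussian tail estimates give

$$t=(1+o(1))\sqrt{2\Lambda/n}.$$

In particular $t=o(1)$, $\phi=o(t)$ and $nt\phi=(1+o(1))\epsilon_1$.

For $x>0$ we have

$$\int_x^\infty(1+z^2)^{-N/2}dz\le\frac1x\int_x^\infty z(1+z^2)^{-N/2}dz=\frac{(1+x^2)^{1-N/2}}{(N-2)x}.$$

So $-\Psi'(x)/\Psi(x)\ge(N-2)x/(1+x^2)$. Integrating this inequality yields

$$\Psi\big(t-(1+\zeta)\phi\big)\ge\exp\big(-\Lambda+(1+\zeta-o(1))\epsilon_1\big). \tag{11}$$

*The test.* Define the set of outputs

$$S(\Pi,u,v)=\{P:\ u^TPv>t\,\|(I-\Pi-vv^T)Pu\|\}.$$

The orthogonal group acts transitively on the triples $(\Pi,u,v)$. By property 1, $\Pr[\widetilde{\mathcal M}(\Pi)\in S(\Pi,u,v)]$ is the same for every fixed triple. Averaging over $u$ and $v$ shows that it is at most $\Psi(t)=e^{-\Lambda}$.

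Now rotate the triple:

$$u'=u\cos\phi-v\sin\phi,\qquad v'=u\sin\phi+v\cos\phi,\qquad\Pi'=\Pi-uu^T+u'u'^T .$$

The nonzero eigenvalues of $\Pi'-\Pi$ are $\pm\sin\phi=\pm r/g$, so $\Pi$ and $\Pi'$ are adjacent. Applying property 2 for each $u,v$ and averaging,

$$\Pr[P\in S(\Pi',u',v')]\le3e^{\epsilon_1-\Lambda}. \tag{12}$$

*Accurate outputs pass the rotated test.* Suppose that

$$p\ge\tfrac12+\zeta,\qquad q\le\zeta/4,\qquad T>t-(1+\zeta)\phi .$$

Expanding gives $u'^TPv'=T\omega+(p-q)\phi+O(\phi^2)$. Since $\Pi'+v'v'^T=\Pi+vv^T$, we also have $\|(I-\Pi'-v'v'^T)Pu'\|\le\omega+\phi$. For large $n$,

$$u'^TPv'-t(\omega+\phi)\ge\phi\left(p-q-\frac{1+\zeta}2-t-O(\phi)\right)\ge\phi\left(\frac\zeta4-o(1)\right)>0 .$$

Thus $P\in S(\Pi',u',v')$.

Concentration on the sphere gives $\Pr[q>\zeta/4]\le e^{-\Lambda}$ for large $n$. By (12) and the independence of $T$ and $p$,

$$\Pr[p\ge\tfrac12+\zeta]\cdot\Psi\big(t-(1+\zeta)\phi\big)\le4e^{\epsilon_1-\Lambda}.$$

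Together with (11), this gives $\Pr[p\ge\frac12+\zeta]\le4e^{-(\zeta-o(1))\epsilon_1}$, which proves (10).

Since $p\le1$, (10) implies $\mathbb E(p-\frac12)_+=o(1)$. We have $\operatorname{tr}(\Pi P)/k=\mathbb E[p\mid P]$. By the inequalities of Jensen and Markov, $\operatorname{tr}(\Pi P)\le(\frac12+o(1))k$ with probability $1-o(1)$. Property 3 now gives a loss of at least

$$(\tfrac12-o(1))gk-2k=(\tfrac14-o(1))k\Gamma$$

with probability $1-o(1)$ on a random input. By averaging, the same holds on some fixed input. □

**Ranks close to $n$.** Theorems 5, 8 and 12 also determine the loss for rank $n-k$, with the same value. For the upper bound, run Algorithm 1 on $-A^TA$ and output the orthogonal complement of $v_1,\dots,v_k$. The analysis never used positivity of $A^TA$. For the lower bound, replace $g\Pi$ by $-g\Pi$ and $\mathcal M$ by $I-\mathcal M$ in the construction of Lemma 11.

### 4.4 Lower bounds with few rows

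The loss never exceeds the number of rows, so a hard input needs $\Omega(k\Gamma)$ rows. We show that this many suffice.

Say that $\mathcal M$ has a *Gaussian privacy profile* if it is $(\epsilon',\ \epsilon'e^{-(\epsilon'\sigma)^2/2})$-private for every $\epsilon'\in[\sqrt2/\sigma,\epsilon]$. Algorithm 1 has this property. It depends on $(\epsilon,\delta)$ only through $\sigma$, and each of these pairs has the same $\sigma$ and a second parameter at least $\delta$. So Theorem 5 applies to each pair.

**Theorem 13.** *Let $\mathcal M$ be $(\epsilon,\delta)$-private, with $\Lambda\ge\ln n$. There is an input with*

$$m=\left(\frac12-\frac{\ln n}{4\Lambda}-o(1)\right)k\sigma\sqrt n$$

*rows on which the loss is at least $(\frac14-o(1))m$, with probability $1-o(1)$. If $\mathcal M$ has a Gaussian privacy profile and $\Lambda/\ln n\to\infty$, the same holds with $m=(1-o(1))k\sigma\sqrt n$.*

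At $\epsilon=1$ and $\delta=1/n^2$, this gives loss $(\frac3{16}-o(1))k\sqrt{n\ln n}$ with fewer than $k\sqrt{n\ln n}$ rows.

The proof uses privacy through one property. Consider any random triple $(A,A',S)$, independent of the coins of $\mathcal M$, in which $A$ is obtained from $A'$ by inserting $r$ rows. Say that $\mathcal M$ *hides $r$ rows at level $L$* if, for every such triple,

$$\Pr[\mathcal M(A')\in S]\le e^{-L}\quad\Longrightarrow\quad\Pr[\mathcal M(A)\in S]\le2/\sqrt n .$$

**Lemma 14.** *Suppose $\mathcal M$ hides $r$ rows at level $L$, where $L\to\infty$ and $L=o(n)$. Put $s=\lfloor\sqrt{n/(2L)}\rfloor$. On some input with $m=ksr$ rows, the loss is at least $(\frac14-o(1))m$ with probability $1-o(1)$.*

*Proof.* The input consists of $k$ independent clusters. For each cluster, draw a uniformly random orthonormal system $u,z_1,\dots,z_s$, and include $r$ copies of each row $a_j=(u+z_j)/\sqrt2$. A subspace containing the $k$ centers $u$ captures variance at least $m/2$.

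Fix a cluster and an index $j$. Suppose the copies of $a_j$ are removed, and condition on the output $P$ and on all the other random vectors. Then $z_j$ is uniform on the unit sphere of an $(n-s)$-dimensional subspace orthogonal to $u$. By (1) and concentration on the sphere, each of the bounds

$$u^TPz_j\le\frac12\sqrt{\frac{2L}{n-s}},\qquad \|Pz_j\|=O\left(\sqrt{\frac{k+L}{n}}\right)$$

fails with probability at most $e^{-L}$.

From now on let $P$ be the output on the full input. By the hiding property, all $2s$ bounds hold for $P$, except with probability $4s/\sqrt n=o(1)$. In that case

$$\sum_ju^TPz_j\le\tfrac12+o(1),\qquad\max_j\|Pz_j\|=o(1). \tag{13}$$

We next relate this sum to $u^TPu$. Put $z=\sum_jz_j/\sqrt s$ and $\alpha=\arctan(1/\sqrt s)$. Define

$$\bar a=u\cos\alpha+z\sin\alpha,\qquad w=u\sin\alpha-z\cos\alpha .$$

The vector $\bar a$ is the normalized sum of the $a_j$, and $w$ is orthogonal to every $a_j$. By rotation invariance, given the input and $P$, the vector $w$ is uniform among the unit vectors orthogonal to $a_1,\dots,a_s$.

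Substituting $z=u\tan\alpha-w/\cos\alpha$ and then $u=\bar a\cos\alpha+w\sin\alpha$ gives

$$\sum_ju^TPz_j=u^TPu-\sqrt s\,\bar a^TPw-w^TPw .$$

The middle term has second moment at most $s/(n-s)$. The last term is nonnegative and has mean at most $k/(n-s)$. Both are therefore $o(1)$ with probability $1-o(1)$. By (13), $u^TPu\le\frac12+o(1)$, and hence

$$\|Pa_j\|^2\le\tfrac12\big(\|Pu\|+\|Pz_j\|\big)^2\le\tfrac14+o(1)\qquad\text{for all }j .$$

By Markov's inequality, with probability $1-o(1)$ this holds for all but $o(k)$ clusters. The captured variance is then at most $(\frac14+o(1))m$. Averaging gives a fixed input. □

*Proof of Theorem 13.* By (2), $\mathcal M$ hides $r=\lfloor(\Lambda-\frac12\ln n)/\epsilon\rfloor$ rows at level $\Lambda$. Lemma 14 gives the first claim.

For the second, put $\zeta=(\ln n)^{-1/2}$ and $L=\Lambda/(1+\zeta)$. Suppose an event has probability at most $e^{-y^2/2}$, where $\sqrt{2\ln n}\le y\le\sqrt{2L}$. Apply the profile with $\epsilon'=\sqrt{1+\zeta}\,y/\sigma\le\epsilon$. After one insertion, the probability is at most

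$$e^{-y^2/2}\left(e^{\epsilon'}+\epsilon'e^{-\zeta y^2/2}\right)\le\exp\left(-\frac{y^2}2+(1+o(1))\frac y\sigma\right)\le\exp\left(-\frac12\Big(y-\frac{1+o(1)}\sigma\Big)^2\right),$$

uniformly in $y$. Start from $y=\sqrt{2L}$ and iterate. The probability remains at most $1/n$ for

$$r=(1-o(1))\,\sigma\big(\sqrt{2L}-\sqrt{2\ln n}\big)=(1-o(1))\,\sigma\sqrt{2L}$$

insertions. So $\mathcal M$ hides $r$ rows at level $L$, and Lemma 14 applies with $m=(1-o(1))k\sigma\sqrt n$. □

We leave open whether a single $(\epsilon,\delta)$ guarantee forces the constant $\frac14$ on inputs with polynomially many rows.

## A Missing Proofs from Section 2

*Proof of Lemma 3.* After diagonalizing $H$, both measures are products. Consider a coordinate with mean $\mu_j$ and variance $1+x$ under $\mathbb P$. Completing the square shows that it contributes

$$\frac{t(t+1)\mu_j^2}{2(1-tx)}-\frac12\ln(1-tx)-\frac t2\ln(1+x)$$

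to the log-moment. For $|y|\le\frac12$ we have $-\ln(1+y)\le-y+y^2$. The two logarithmic terms therefore sum to at most $t(t+1)x^2/2$. Summing over the coordinates proves the lemma. □

*Proof of Lemma 4.* For real $x$ we have $(1-e^{-x})_+\le x_+\le e^{tx}/(et)$. Hence

$$\mathbb P(S\cap\mathcal G)-e^\epsilon\mathbb Q(S\cap\mathcal G)\le\mathbb E_{\mathbb P}\big[1_{\mathcal G}(1-e^{\epsilon-\ell})_+\big]\le\frac1{et}\exp\left(\frac{t(t+1)}{2\sigma^2}-t\epsilon\right)=\frac{e^{\epsilon/2-\Lambda}}{et}.$$

Since $t=2\Lambda/\epsilon$, we have $e^{-\Lambda}/t=\delta/(2\Lambda)$. As $\epsilon\le1\le\Lambda$, the right side is at most $\delta/2$. Adding $\mathbb P(\mathcal G^c)\le\delta/2$ gives the claim. □
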